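\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\def\Tmax{T_{\textsl{max}}}
\def\Start{\textsl{Start}}
\def\End{\textsl{End}}

\begin{document}

\title{Linear memory Baum-Welch training as a special case of the forward algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}

\noindent\textbf{Background:}
Mikl\'os and Meyer showed that each count needed for Baum-Welch training can be
obtained in $O(M)$ memory and $O(L M \Tmax)$ time. Here, $M$ is the number of
states of the hidden Markov model, each connected to at most $\Tmax$ states,
and $L$ is the sequence length. Their recursion is usually justified by
induction, by conditioning, by differentiation or by a change of arithmetic.

\medskip\noindent\textbf{Methods and results:}
We show that the recursion is the ordinary forward algorithm, applied to two
copies of the model which are joined by one-way bridges. It therefore inherits
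the memory and time bounds of the forward algorithm. It returns the right value
because a state path that uses a transition $N$ times has $N$ opportunities to
change copies. The same argument covers transitions, emissions and models that
read several sequences.

\medskip\noindent\textbf{Conclusions:}
The full theorem follows from the forward algorithm and one bijection, without
further calculation. The bijection adapts a counting device from the theory of
weighted automata.

\end{abstract}

\section*{Background}

The Baum-Welch algorithm \cite{baum,durbin} trains a hidden Markov model (HMM)
by repeatedly working out how often each transition and emission is expected to
be used. The textbook formulae for these counts combine values from a forward
and a backward scan of the sequence. Storing one of the scans takes memory
proportional to the sequence length, and checkpointing \cite{tarnas} weakens
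this dependence without removing it.

Mikl\'os and Meyer \cite{mm} removed it by calculating each count in a single
forward scan. Their Theorem~1 deals with transitions and their Theorem~2 with
emissions. The recursion for emissions was later corrected by Churbanov and
Winters-Hilt \cite{cw}. Forward-only methods had also been found in signal
processing \cite{zd,eam,turin}; see \cite{jensen,cappe,azuma} for the history.

Three main lines of proof can be distinguished:

(1) One states what the intermediate values of the recursion mean and checks
that each step preserves this meaning. This is done with weighted state paths
in \cite{mm} and with conditional expectations in recursive smoothing, see
\cite[Proposition~1]{cappe}.

(2) One multiplies the probability of interest by a variable $z$, identifies
the count with the derivative of the likelihood at $z=1$, and differentiates
the forward recursion. This is forward-mode differentiation, see \cite{azuma},
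and is the shortest earlier proof that we know.

(3) One replaces probabilities by pairs with the product
$(p,r)(p',r')=(pp',pr'+rp')$, checks that the pairs form a semiring and
evaluates the product along a path. This is Eisner's expectation semiring
\cite{eisner}, which can also be written in terms of triangular matrices.

We instead enlarge the model and leave the forward algorithm as it is. The
closest earlier idea is the counting transducer of Allauzen, Mohri and Roark
\cite{amr}. They obtain the expected number of occurrences of a pattern in a
weighted automaton by creating one path for each occurrence. In combinatorics,
singling out one occurrence is known as pointing \cite{fs}. Neither this device
nor the algorithm is ours. Our contribution is to show that the device yields
the recursion of \cite{mm} term by term, and with it all assertions of the
theorem.

\section*{Methods and results}

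\subsection*{Baum-Welch training}

We consider an HMM with $M$ states, transition probabilities $T_{l,m}$ and
emission probabilities $E_m(y)$. No state is connected to more than $\Tmax$
states, so there are at most $M\Tmax$ transitions. Each state other than
$\Start$ and $\End$ reads one letter of the sequence $X=(x_1,\dots,x_L)$. To
avoid a separate termination step, we append a new letter $x_{L+1}$ which is
read only by $\End$, with probability one.

A \emph{step} $(k,l,m)$, where $1\le k\le L+1$, uses the transition $l\to m$ to
move from position $k-1$ to position $k$. Its weight is
\[
w_k(l,m)=T_{l,m}\,E_m(x_k).
\]
A \emph{path} is a succession of steps, each beginning where the previous one
ends, and its weight is the product of their weights. A \emph{state path} $\pi$
leads from $\Start$ at position $0$ to $\End$ at position $L+1$. Its weight is
its probability $P(X,\pi)$, and these probabilities add up to $P(X)$.

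The forward value $f_k(m)$ is the total weight of the paths from $\Start$ at
position $0$ to $m$ at position $k$. The backward value $b_k(m)$ is the total
weight of the paths from there to $\End$ at position $L+1$. Baum-Welch training
requires the counts
\begin{align}
t_{i,j}(X)&=\sum_{k=1}^{L+1} f_{k-1}(i)\,w_k(i,j)\,b_k(j), \label{eq:t}\\
e_i(y,X)&=\sum_{k=1}^{L}\delta_{x_k,y}\,f_k(i)\,b_k(i), \label{eq:e}
\end{align}
where $\delta$ is the Kronecker delta. The term $k=1$ in Equation~\ref{eq:t}
accounts for transitions out of $\Start$. The new parameters are obtained by
dividing these counts by $P(X)$, summing over the training sequences and
normalising over $j$ or $y$, respectively.

As in \cite{mm}, time means the number of arithmetic operations, and memory
means the number of values stored in addition to the input and the old and new
parameters.

\subsubsection*{The forward algorithm}

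Grouping paths by their last step gives
\begin{equation}
f_0(m)=\delta_{m,\Start},\qquad
f_k(m)=\sum_l f_{k-1}(l)\,w_k(l,m). \label{eq:f}
\end{equation}
This holds for any collection of weighted steps, whether or not the weights are
normalised. The forward algorithm evaluates Equation~\ref{eq:f} for increasing
$k$. It keeps the values of two positions and uses each step once, so it takes
$O(M)$ memory and $O(LM\Tmax)$ time. This is all that our proof relies on.

\subsubsection*{Baum-Welch training using two copies of the model}

We \emph{mark} the steps that we want to count, by any rule that can be tested
in constant time. Let $N(\pi)$ be the number of marked steps in the state path
$\pi$.

\medskip\noindent
\textbf{Theorem 1:} Start with $f_0(m)=\delta_{m,\Start}$ and $g_0(m)=0$, and
calculate for $k=1,\dots,L+1$
\begin{align}
f_k(m)&=\sum_l f_{k-1}(l)\,w_k(l,m), \nonumber\\
g_k(m)&=\sum_l g_{k-1}(l)\,w_k(l,m)
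 \;+\sum_{l:\ (k,l,m)\ \text{marked}} f_{k-1}(l)\,w_k(l,m). \label{eq:g}
\end{align}
This takes $O(M)$ memory and $O(LM\Tmax)$ time. It yields $f_{L+1}(\End)=P(X)$
and
\begin{equation}
g_{L+1}(\End)\;=\;\sum_\pi N(\pi)\,P(X,\pi)
\;=\sum_{(k,l,m)\ \text{marked}} f_{k-1}(l)\,w_k(l,m)\,b_k(m). \label{eq:main}
\end{equation}

\medskip\noindent
\textbf{Proof:} Take the model together with a copy whose states carry a prime.
For each marked step $(k,l,m)$, add a \emph{bridge} $(k,l,m')$ of the same
weight. No step leads from the copy back to the original.

(1) A state $m$ is entered only from the original, and a state $m'$ is entered
either from the copy or by a bridge. The stated algorithm is thus the forward
algorithm of the doubled model, with $f_k(m)$ the value at $m$ and $g_k(m)$ the
value at $m'$. As this model has twice as many states and at most three times
as many steps, the memory and time bounds follow. Moreover,
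$f_{L+1}(\End)=P(X)$, and $g_{L+1}(\End)$ is the total weight of the state
paths from $\Start$ to $\End'$.

(2) Each of these paths crosses exactly one bridge. Erasing its primes gives a
state path $\pi$ of the same weight, with one marked step singled out. This is
a bijection, whose inverse puts a prime on every state after the chosen step,
see Figure~1. Grouping the paths by $\pi$ gives the first sum in
Equation~\ref{eq:main}. Grouping them by their bridge gives the second, since
the parts before and after the bridge $(k,l,m')$ have total weights
$f_{k-1}(l)$ and $b_k(m)$. $\Box$

\medskip

The two theorems of \cite{mm} correspond to two choices of marks.

\begin{itemize}
\item \emph{Transitions.} Mark all steps $(k,i,j)$. Then $N(\pi)$ is the number
of $i\to j$ transitions in $\pi$, and the last sum in Equation~\ref{eq:main} is
$t_{i,j}(X)$. The second sum in Equation~\ref{eq:g} becomes
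\[
\delta_{m,j}\,f_{k-1}(i)\,T_{i,j}\,E_j(x_k).
\]
This gives the algorithm of Theorem~1 in \cite{mm}, with $k=L+1$ as its
termination step.

\item \emph{Emissions.} Mark all steps $(k,l,i)$ with $x_k=y$. Then $N(\pi)$ is
the number of times that $\pi$ reads $y$ in state $i$. By Equation~\ref{eq:f},
the last sum in Equation~\ref{eq:main} is $e_i(y,X)$, and the second sum in
Equation~\ref{eq:g} becomes
\[
\delta_{m,i}\,\delta_{x_k,y}\,f_k(i).
\]
This gives Theorem~2 in \cite{mm} with a corrected recursion, compare
\cite{cw}.
\end{itemize}

The correction is necessary because the emission recursion in the arXiv text of
\cite{mm} contains only the bridges with $l=i$. If the only state path is
$\Start\to i\to\End$ and it reads $X=(y)$ with probability one, that recursion
returns $0$ although $e_i(y,X)=1$.

\subsubsection*{Several input sequences and complete iterations}

The extension to $n$-HMMs, which read a fixed number $n$ of sequences of length
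$L$, is stated in \cite{mm} without proof. A position $k$ is now a vector with
$n$ coordinates. Each state $m$ advances it by a fixed vector
$d_m\in\{0,1\}^n$ and reads the corresponding letters, and $\End$ reads the
letter appended to every sequence. A step $(k,l,m)$ leads from position $k-d_m$
to position $k$. We allow silent states, for which $d_m=0$, provided that they
form no cycle.

\medskip\noindent
\textbf{Theorem 2:} For an $n$-HMM, the count $\sum_\pi N(\pi)P(X,\pi)$ can be
obtained together with $P(X)$ in $O(L^{n-1}M)$ memory and $O(L^nM\Tmax)$ time.

\medskip\noindent
\textbf{Proof:} The forward algorithm, with $k-d_m$ in place of $k-1$, visits
the positions in lexicographic order. At each position it treats the silent
states last, each after its predecessors. It only has to keep the positions
with the current and the previous first coordinate, and so meets the stated
bounds. Apply it to the doubled model, which has no silent cycle because the
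bridges are one-way. By the bijection above, the final values at $\End$ and
$\End'$ are $P(X)$ and the count. $\Box$

\medskip

A model with $T$ free transition and $E$ free emission parameters needs
$O(T+E)$ counts per iteration. Indeed, a distribution with $r\ge2$ outcomes has
$r-1$ free parameters and needs $r\le2(r-1)$ counts, and a fixed distribution
needs none. A parameter shared by several transitions or emissions needs only
one count, for which we mark every step that uses it. If a step uses it several
times, we multiply the weight of the bridge by that number, which has the same
effect as laying that many bridges.

The counts do not depend on each other, and the training sequences can be
processed in turn. For an HMM and training sequences of total length $L$, one
iteration therefore takes
\begin{itemize}
\item $O(M)$ memory and $O(LM\Tmax(T+E))$ time on one processor,
\item $O(Mc)$ memory and $O(LM\Tmax\lceil (T+E)/c\rceil)$ time on $c$ parallel
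processors, where $1\le c\le T+E$.
\end{itemize}
Since $\lceil (T+E)/c\rceil\le T+E-c+1$, this contains the trade-off given in
\cite{mm} for calculating $c$ counts in parallel. (The factor $T+E-c$ printed
there has to be read as $1$ when $c=T+E$.) For an $n$-HMM and $n$ sequences of
length $L$, all of these bounds are multiplied by $L^{n-1}$.

\section*{Discussion and Conclusions}

We have derived the linear memory algorithm from two facts. The first is the
forward recursion. The second is that both sums in Equation~\ref{eq:main} give
the total weight of all pairs of a state path and one of its marked steps. The
earlier proofs rest on these facts as well: the second is what connects the
weighted sum of state paths to the Baum-Welch formulae, and it is stated ahead
of the proof in \cite{mm}.

Those proofs then add a separate argument for Equation~\ref{eq:g}, namely an
induction step, a conditional independence, the power and product rules of
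differentiation, or the semiring laws and a product formula. That argument is
not needed once the pairs are recognised as the state paths of another model.
There is also no new recursion whose cost has to be analysed, and no use of the
transducer composition on which \cite{amr} is built. It is in this sense that
our proof is simpler. The theorem is elementary, and the saving in length over
the proof by differentiation is only a few lines.

All of these proofs describe the same arithmetic. If $W_k$ is the matrix of the
weights $w_k(l,m)$ and $B_k$ retains only its marked entries, the doubled model
has the weight matrix
\[
\begin{pmatrix} W_k & B_k\\ 0 & W_k\end{pmatrix},
\]
which is the matrix form of the expectation semiring \cite{eisner}. We thus
claim no gain in speed or memory over the known algorithm. The two-copy
description does show that an implementation of the forward algorithm which
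accepts arbitrary step weights can calculate the Baum-Welch counts without
modification.

\section*{Figure}

\subsection*{Figure 1 - One state path and its counterparts in the doubled model}

The state path in (a) uses the marked transition $i\to j$ twice. It corresponds
to the two paths (b) and (c) of the doubled model, in which the bridge is drawn
as a double arrow. All three have the same weight, so the forward algorithm of
the doubled model counts (a) twice.

\[
\begin{array}{lccccccccccc}
\text{(a)}\quad & \Start & \to & i & \to & j & \to & i & \to & j & \to & \End\\[6pt]
\text{(b)}\quad & \Start & \to & i & \Rightarrow & j' & \to & i' & \to & j' & \to & \End'\\[2pt]
\text{(c)}\quad & \Start & \to & i & \to & j & \to & i & \Rightarrow & j' & \to & \End'
\end{array}
\]

\end{document}
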